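# A Square-Root Law for Maximum Entropy Estimates on Latent Class Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy estimates use the frequencies of small itemsets to predict events that have no support in the data. Pagh and Stöckel found them to be accurate in experiments, but their analysis compares the estimate only with its own large-sample limit. When is it close to the *true* distribution?

We answer this question for latent class data, that is, mixtures of $m$ product distributions on $n$ binary items. We make no assumption on the class weights, the item probabilities or the separation of the classes.

1) From the itemsets of size at most $r$, the maximum entropy estimate has Kullback–Leibler error at most $(1+n/r^2)\,\mathrm{polylog}(mn)$.

2) The error is at most $\varepsilon$ once $r\ge\sqrt n\cdot\mathrm{poly}(\log(mn)/\varepsilon)$. The complete pattern of a typical transaction then gets the right probability up to a small relative error, even if that probability is exponentially small.

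3) Already with $\sqrt n$ classes, no estimator achieves small error from itemsets of size $o(\sqrt n)$.

For sparse data, $n$ can be replaced outside the logarithms by the largest expected transaction length of a class. The results also cover low-dimensional topic and factor models, and frequencies estimated from $n^{O(r)}$ sampled transactions.

## 1 Introduction

A recommender system has reliable counts for small sets of items, while the history of a user is a large set that nobody else shares. The maximum entropy (maxent) principle fills the gap with the most uniform distribution that agrees with the counts. This raises a basic question: *How large must the counted itemsets be before the maxent estimate of a large pattern is correct?*

Pagh and Stöckel [14] studied the estimation of triples from pairs. They gave an approximate formula for the maxent estimate and showed that it tolerates small relative errors in its inputs. Its agreement with the true frequency was an experimental finding, resting on the hypothesis that higher-order dependencies in data are weak.

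Some assumption on the data is needed, since $n$ bits of even parity look independent until all $n$ are inspected. We make the standard assumption behind recommender models: items are independent given a hidden description of the user. Such data can have interactions of every order. We show that, for polynomially many classes, the interactions above order roughly $\sqrt n$ together carry almost no information, and that $\sqrt n$ is the right threshold.

### 1.1 Motivating examples

**Movie recommendation.** Consider $n$ movies and polynomially many types of viewers. Each type likes each movie with some probability between $0.1$ and $0.9$, so every complete list of likes and dislikes has probability at most $0.9^n$. A sample of $\exp(\tilde O(\sqrt n))$ viewers is very unlikely to contain the list of the next viewer, and the observed frequency is then zero. Our result shows that a maxent estimate from the same sample gives the probability of that list within 1%, for 99% of viewers. The estimator knows nothing about the types.

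**Documents.** Suppose the items are $n$ words, and documents of each class contain at most $L\ll n$ distinct words on average. Then the required itemset size is governed by $\sqrt L$. The vocabulary size enters only through its logarithm.

### 1.2 Our results

**Problem definition.** A transaction is a vector $x\in\{0,1\}^n$. For a distribution $p$ and an itemset $I\subseteq[n]$, the frequency $\theta_I(p)$ is the probability that $x_i=1$ for all $i\in I$. For $u\in[0,1]^n$, let $\mu_u$ be the product distribution with mean $u$.

**Definition 1.** Let $L\ge1$. A distribution $p=\int\mu_u\,d\pi(u)$ is an *$(m,L)$-mixture* if there are $u^1,\dots,u^m\in[0,1]^n$, each with coordinate sum at most $L$, such that every $u$ in the support of $\pi$ satisfies $\|u-u^a\|_\infty\le1/n$ for some $a$.

Every mixture of $m$ product distributions is an $(m,n)$-mixture. The definition also allows a continuous hidden variable:

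- If $u$ ranges over the convex hull of $k$ topics, we can take $m\le(kn+1)^k$.
- If $u$ is a $\mathrm{poly}(n)$-Lipschitz function of a factor in $[0,1]^k$, we can take $m=n^{O(k)}$.

As in [14], the $n$ items may be just those of one query. The size of the surrounding universe plays no role.

To treat exact and sampled frequencies together, put $\zeta=(n+2)^{-6r}$. We call $q$ an *order-$r$ maxent estimate* of $p$ if it maximizes entropy over a closed convex set of distributions that contains $p$, and whose members all have $\theta_I$ within $\zeta$ of $\theta_I(p)$ for $|I|\le r$. The usual estimate, which matches these frequencies exactly, is the main example.

**Our contribution.** Logarithms are natural, and $\Lambda=\ln(8mn)$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $p$ be an $(m,L)$-mixture on $n$ items, let $r\ge1$, and let $q$ be an order-$r$ maxent estimate of $p$.*

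*(a) We have*
$$\mathrm{KL}(p\|q)\le\Lambda^C\Big(1+\frac{L}{r^2}\Big).$$

*(b) If $0<\varepsilon\le1$ and $r\ge(\Lambda/\varepsilon)^C\sqrt L$, then $\mathrm{KL}(p\|q)\le\varepsilon$.*

**Corollary 1.** *Let $p$ be an $(m,L)$-mixture, let $0<\alpha,\delta<1$, and let $r\ge(2\Lambda/\alpha^4)^C\sqrt L$. Draw $(n+2)^{O(r)}\ln(2/\delta)$ independent transactions. Let $q$ maximize entropy subject to matching the observed frequencies of all itemsets of size at most $r$ within $\zeta/2$. With probability at least $1-\delta$,*
$$\Pr_{x\sim p}\big[(1-\alpha)p(x)\le q(x)\le(1+\alpha)p(x)\big]\ge1-\alpha .$$

The rate $L/r^2$ and the threshold $\sqrt L$ are optimal up to logarithmic factors.

**Theorem 2.** *For all integers $r\ge1$ and $1\le L\le n$ there are $(2r+2,L)$-mixtures $p_0,p_1$ with the same frequencies on all itemsets of size at most $r$, such that:*

*(a) the maxent distribution $q$ with these frequencies satisfies*
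$$\mathrm{KL}(p_0\|q)\ge\frac{2L}{27(r+1)^2}-\ln(2r+2);$$

*(b) every distribution is at total variation distance at least $\frac12-16(r+1)^2/L$ from $p_0$ or from $p_1$.*

Thus, for $\sqrt n\le m\le n^{O(1)}$ classes and small constant error, the necessary and sufficient itemset size is $\tilde\Theta(\sqrt n)$. No other use of these frequencies improves on maxent by more than logarithmic factors.

**Scope.** The results are asymptotic. The constant $C$ is large, so they give no numerical guarantee for triples. They concern accuracy and not running time. The relative error guarantee is for the pattern of a typical transaction. Section 3 shows that no estimator can give such a guarantee for every prescribed rare pattern.

**Overview.** Section 2.1 fixes notation and outlines the proof. Sections 2.2 and 2.3 construct low-degree polynomials that select a likely class for a transaction. Section 2.4 uses them to prove Theorem 1. Section 3 contains the lower bounds.

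### 1.3 Related work

The maxent principle is due to Jaynes [9]. It has been used with itemset frequencies to measure dependence [13], answer queries [15] and summarize data [12]. Querying the model is PP-hard in general [17]. We know of no earlier bound on its error for general latent class data that decays like $1/r^2$ with polylogarithmic dependence on $m$.

Standard entropy arguments give the rate $1/r$. Shearer's inequality [5] bounds $H(q)$ by $n/r$ times the average entropy of $r$ items. For a mixture of $m$ product distributions this gives error at most $(n/r)\ln m$, which never becomes small. Correlation rounding [16] also has a $1/r$ rate, and Jain, Koehler and Risteski [8] showed that this is optimal for that method on general distributions.

Chen and Moitra [4] show that moments of order $O(m)$ distinguish two mixtures of $m$ product distributions. Here the order may be far smaller than $m$, and $q$ need not be a small mixture.

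**Comparisons.** The closest results are square-root laws that reduce to approximation in one or a fixed number of variables.

- Linial and Nisan [11] showed that intersections of $O(\sqrt n)$ events determine the probability of a union of $n$ events up to a small error.
- Bogdanov, Mande, Thaler and Williamson [2] showed that *symmetric* distributions on sufficiently many bits with equal $r$-wise marginals have close marginals of order nearly $r^2$.
- Tian, Kong and Valiant [18] showed that $r$ moments determine a mixing distribution in *fixed* dimension within Wasserstein distance $O(1/r)$.

Theorem 1 concerns the whole distribution and needs no symmetry, and the class means may span all $n$ dimensions.

The proof borrows several tools. Lemma 1 uses a multiplicative-weights argument like that of [7]. Lemma 2 is a polynomial form of quantum approximate counting [3], based on Jackson's kernel. Lemma 3 combines Bonferroni's inequalities with the random halving used in isolation [19] and in probabilistic polynomials for OR [1]. Lemma 5 bounds a Fourier tail by random restriction, in the spirit of [10]. The lower bound uses moment matching, as in [18, 20].

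## 2 Frequency estimates for mixtures

### 2.1 Preliminaries

Fix an $(m,L)$-mixture $p$ and an order-$r$ maxent estimate $q$. Entropy does not increase along the segment from $q$ towards $p$. Differentiating at $q$ gives $-\mathbb E_p\ln q\le H(q)$, which is Csiszár's inequality [6]:
$$0\le\mathrm{KL}(p\|q)\le H(q)-H(p).\tag{1}$$
We bound the right-hand side using polynomials.

**Fact 1.** *If $P$ has degree at most $r$ and $|P|\le(n+2)^{3r}$ on $\{0,1\}^n$, then $|\mathbb E_qP-\mathbb E_pP|\le e^{-r}$.*

Indeed, the multilinear form of $P$ has at most $(n+1)^r$ monomials. By Möbius inversion each coefficient is at most $2^r\max|P|$ in absolute value. The expectations of a monomial under $p$ and $q$ differ by at most $\zeta$.

**Reference classes.** Put $\lambda=\ln(n+2)$, so that $1\le\lambda\le\Lambda$. Let $\nu_a$ be the product distribution with means $(u^a_i+1/n)/(1+2/n)$. Its coordinates $\nu_{a,i}$ give each value probability at least $e^{-\lambda}$. Define
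$$\bar\nu=\frac1m\sum_a\nu_a,\qquad\psi(x)=\max_a\ln\nu_a(x),\qquad R_a(x)=\psi(x)-\ln\nu_a(x).$$
We call $R_a$ the *regret* of class $a$. Both $R_a$ and $-\psi$ lie in $[0,n\lambda]$.

If $\|u-u^a\|_\infty\le1/n$, then $\mu_u\le(1+2/n)^n\nu_a\le e^2\nu_a$ pointwise. Hence, for some probability vector $(w_a)$,
$$p\le e^2\sum_aw_a\nu_a\le e^{2+\psi}\le e^2m\,\bar\nu.\tag{2}$$

**Parameters.** Throughout, $t$ is an integer with $t\ge\Lambda^{C_0}$, where $C_0$ is a sufficiently large absolute constant. Since $\Lambda\ge2$, we may assume that any fixed positive power of $t$ exceeds any fixed polynomial in $\Lambda$. All constants in $O(\cdot)$ are absolute. Let $\xi\ge1$ be real, let $|x|=\sum_ix_i$, and put
$$\sigma=t^{4/5}\xi^2,\qquad J=\lceil\log_2(2m)\rceil,\qquad\gamma=\frac1{100(J+1)},$$
$$T(x)=|x|+2L,\qquad Y=44(L+r),\qquad s=\lfloor r/2\rfloor .$$
The pair $(t,\xi)$ is *admissible* if $t^2\sqrt Y/\xi+t\le s$.

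**High-level description.** We construct polynomials $W_1,\dots,W_m$ that behave like the output probabilities of a randomized rule for choosing a class of regret at most $\sigma$. They do so outside a set of probability about $e^{-t}$. Then $\sum_aW_a\ln\nu_a$ approximates $\psi$ from below, and this gives part (a).

For part (b) we approximate a smoothed version of $\ln p$ under each $\nu_a$ separately, and join the pieces with the $W_a$. A piece of degree $d$ can be as large as $e^{\lambda d}$ where the rule fails, so we need $t\gg\lambda d$. Where the rule succeeds, the squared error of a piece is magnified by $e^\sigma$, so we need $d\gg\sigma$. It is therefore essential that the regret $\sigma$ be *sublinear* in $t$. Ordinary concentration bounds give regret linear in $t$, and Lemma 1(ii) is what improves on them.

### 2.2 Comparing two classes

For classes $a,c$ let $\delta_i(v)=\ln(\nu_{c,i}(v)/\nu_{a,i}(v))$, so that $|\delta_i(v)|\le\lambda$. The log-likelihood ratio is
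$$\ell_{ac}(x)=\sum_i\delta_i(x_i)=R_a(x)-R_c(x).$$
Call the value $1$ *rare* for item $i$ if $u^a_i+u^c_i\le1$, and call $0$ rare otherwise. Let $z_i$ indicate that $x_i$ takes its rare value. The value $0$ is rare for at most $2L$ items, so $\sum_iz_i\le T(x)$. Write
$$\ell_{ac}(x)=\text{const}+\sum_i\beta_iz_i,\qquad V_{ac}(x)=\sum_i\beta_i^2z_i .$$

We have $\tanh(\delta_i(v)/2)=(\nu_{c,i}(v)-\nu_{a,i}(v))/(\nu_{c,i}(v)+\nu_{a,i}(v))$. The numerator has the same absolute value for both $v$, so $|\delta_i|$ is largest at the rare value. Consequently
$$|\beta_i|\le2\lambda,\qquad V_{ac}(x)\le4\sum_i\delta_i(x_i)^2.\tag{3}$$

The first lemma says that, for almost every transaction, one member of a small fixed family predicts all the comparisons.

**Lemma 1.** *There are a set $\mathcal G\subseteq\{0,1\}^n$ with $\bar\nu(\mathcal G)\ge1-e^{-t}$ and a family $\mathcal R$ of distributions with $\ln|\mathcal R|=O(\Lambda\sqrt t)$ such that, for every $x\in\mathcal G$:*

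*(i) $V_{ac}(x)\le96\lambda\,(t+R_a(x)+R_c(x))$ for all $a,c$;*

*(ii) some $\omega\in\mathcal R$ satisfies, for all $a,c$,*
$$|\ell_{ac}(x)-\mathbb E_\omega\ell_{ac}|\le\gamma\,(R_a(x)+R_c(x)+\sigma).$$

*Proof.* (i) Let $\nu_{ac}$ be the product distribution with coordinates $(\nu_{a,i}+\nu_{c,i})/2$. Then
$$\ln\nu_{ac}(x)=\psi(x)-\tfrac12(R_a+R_c)+\sum_i\ln\cosh(\delta_i(x_i)/2).$$
By Markov's inequality, outside a set of $\bar\nu$-probability at most $m^2e^{-2t}$ we have $\nu_{ac}(x)\le e^{2t}\bar\nu(x)\le e^{2t+\psi(x)}$ for all $a,c$. The last sum is then at most $2t+(R_a+R_c)/2$.

The inequality $\ln\cosh y\ge y^2/(2+2|y|)$ gives $\delta^2\le12\lambda\ln\cosh(\delta/2)$ for $|\delta|\le\lambda$. Now (i) follows from (3).

(ii) Let $\mathcal F$ consist of the functions $\ell_{ac}/(2\lambda)$ and $V_{ac}/(4\lambda^2)$. These are at most $2m^2$ affine functions, with linear coefficients in $[-1,1]$. Put $\kappa=t^{-1/4}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, every product distribution $\omega$ satisfies
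$$\ln\mathbb E_\omega e^{\pm\kappa(f-\mathbb E_\omega f)}\le\kappa^2\,\mathrm{Var}_\omega f\qquad(f\in\mathcal F).$$

Draw a uniformly random class $b$ and then $x\sim\nu_b$. Start with $\omega=\nu_b$. While some $f\in\mathcal F$ violates
$$|f(x)-\mathbb E_\omega f|\le\kappa\,\mathrm{Var}_\omega f+3t^{3/4},\tag{4}$$
replace $\omega$ by the product distribution proportional to $\omega e^{\pm\kappa f}$, using the sign of $f(x)-\mathbb E_\omega f$. Each step increases $\ln\omega(x)$ by at least $3\kappa t^{3/4}=3\sqrt t$.

Let $k=\lceil\sqrt t\rceil$. If $k$ steps occur, then $\omega(x)\ge e^{3k\sqrt t}\nu_b(x)$ for one of at most $(4m^2)^k\le e^{k\sqrt t}$ distributions that depend only on $b$. By Markov's inequality this has probability at most $e^{-2t}$.

Let $\mathcal R$ contain all distributions reachable in fewer than $k$ steps from some $\nu_b$. Let $\mathcal G$ contain the $x$ for which (i) holds and some $\omega\in\mathcal R$ satisfies (4) for all $f\in\mathcal F$. Both have the stated sizes.

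Take such $x$ and $\omega$, and let $f=V_{ac}/(4\lambda^2)$. The variances of $f$ and of $\ell_{ac}/(2\lambda)$ under $\omega$ are both at most $\mathbb E_\omega f$. Applying (4) to $f$ gives $\mathbb E_\omega f\le2f(x)+6t^{3/4}$. Applying it to $\ell_{ac}/(2\lambda)$ and using (i) gives
$$|\ell_{ac}(x)-\mathbb E_\omega\ell_{ac}|\le\frac{\kappa V_{ac}(x)}{\lambda}+O(\lambda t^{3/4})=O\big(t^{-1/4}(R_a+R_c)+\lambda t^{3/4}\big).$$
This implies (ii). ∎

Next we carry out one comparison with a bounded polynomial.

**Lemma 2.** *For each $a,c$ there are $O(\lambda)$ affine functions $y_G(x)\in[0,T(x)]$, and a random variable $\tilde\ell_{ac}$ whose law is defined for every vector $y$ with entries $y_G\in[0,Y]$, such that:*

*(i) for every $\tau$, $\Pr[\tilde\ell_{ac}\ge\tau]$ is a polynomial in $y$ of total degree $O(\lambda t\sqrt Y/\xi)$;*

*(ii) if $x\in\mathcal G$, $T(x)\le Y$ and $y=y(x)$, then except with probability $O(\lambda e^{-2t})$,*
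$$|\tilde\ell_{ac}-\ell_{ac}(x)|\le\gamma\,(R_a(x)+R_c(x)+\sigma).$$

*Proof.* We first estimate a single number $y=Y\sin^2(\varphi/2)$. Let $N=\lceil8\sqrt Y/\xi\rceil$. Draw $\chi\in[-\pi,\pi]$ with density proportional to
$$\left(\frac{\sin(N\chi/2)}{N\sin(\chi/2)}\right)^{2t},$$
and output $\tilde y=Y\sin^2((\varphi+\chi)/2)$.

The density is an even trigonometric polynomial of degree $t(N-1)$. So the probability of any event concerning $\tilde y$ is an even trigonometric polynomial in $\varphi$. It is therefore a polynomial in $\cos\varphi=1-2y/Y$, of degree at most $8t\sqrt Y/\xi$. For several independent estimates, the same holds in each variable.

The ratio in parentheses is at least $2/\pi$ for $|\chi|\le\pi/N$, and its absolute value is at most $\pi/(N|\chi|)$. Hence
$$\Pr[|\chi|>15/N]\le\frac{15}{\pi(2t-1)}\Big(\frac{\pi^2}{30}\Big)^{2t}\le e^{-2t}.$$
Outside this event, $|\sqrt{\tilde y}-\sqrt y|\le\sqrt Y|\chi|/2\le\xi$.

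Now discard the terms of $\ell_{ac}$ with $|\beta_i|\le1/n$, which changes it by at most $1$. Split the other indices into $O(\lambda)$ groups $G$, according to the sign of $\beta_i$ and the number $b_G\in\{2\lambda,\lambda,\lambda/2,\dots\}$ with $b_G/2<|\beta_i|\le b_G$. Put
$$y_G=\sum_{i\in G}|\beta_i|z_i/b_G .$$
The retained part of $\ell_{ac}$ is $\text{const}+\sum_G\pm b_Gy_G$. Define $\tilde\ell_{ac}$ by replacing each $y_G$ with an independent estimate $\tilde y_G$. This gives (i).

For (ii), note that $\sum_Gb_G^2y_G\le2V_{ac}(x)$ and $\sum_Gb_G\le8\lambda$. If all estimates succeed, Cauchy–Schwarz bounds the error by
$$1+\sum_Gb_G(2\xi\sqrt{y_G}+\xi^2)=O\big(\xi\sqrt{\lambda V_{ac}(x)}+\lambda\xi^2\big).$$
By Lemma 1(i) and the AM–GM inequality, this is
$$O\big(t^{-1/4}(t+R_a+R_c)+t^{1/4}\lambda^2\xi^2\big),$$
which implies (ii). ∎

### 2.3 Selecting a class

Call $x$ *regular* if $x\in\mathcal G$ and $T(x)\le Y$. Define
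$$Z(x)=(4T(x)/Y)^s,\qquad Z'(x)=Z(x)+\mathbf 1[x\notin\mathcal G].$$
If $x$ is not regular, then $Z'(x)\ge\max(1,Z(x))$.

A sum of independent bits with mean $\mu$ has $j$th factorial moment at most $\mu^j$. Its $k$th moment is therefore at most $\sum_j\binom kjk^{k-j}\mu^j=(\mu+k)^k$. Under $\nu_a$ the mean of $|x|$ is at most $L+1$, so $\mathbb E_{\bar\nu}T^{2s}\le(4L+r)^{2s}\le(Y/(4e))^{2s}$.

Write $\|f\|_\mu=(\mathbb E_\mu f^2)^{1/2}$. For admissible parameters we obtain
$$\|Z'\|_{\bar\nu}\le e^{-s}+e^{-t/2}\le2e^{-t/2}.\tag{5}$$

**Lemma 3.** *If $(t,\xi)$ is admissible, there are polynomials $W_1,\dots,W_m$ in $x$, of degree at most $s-t$, such that:*

*(i) if $T(x)\le Y$, then all $W_a(x)\ge0$ and $\sum_aW_a(x)\ge1$;*

*(ii) for all $x$, $\sum_a|W_a(x)|\le e^{t/8}\max(1,Z(x))$;*

*(iii) if $x$ is regular, then*
$$\sum_aW_a(x)\le1+e^{-t}\qquad\text{and}\qquad\sum_{a:R_a(x)>\sigma}W_a(x)\le e^{-t}.$$

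*Proof.* **The selection rule.** Start at class $1$. Run one phase for each value $D=n\lambda,\ \frac34n\lambda,\ (\frac34)^2n\lambda,\dots$ that exceeds $\sigma$. There are $O(\lambda)$ phases. The aim of phase $D$ is to reduce the regret from at most $D$ to at most $3D/4$. It uses
$$g=\frac{D}{12(J+1)},\qquad\tau_j=\frac D3+2jg,$$
and fixed sets $A_0\subseteq\dots\subseteq A_J=[m]$, chosen below.

Let $a$ be the current class. Go through the levels $j=0,\dots,J$, and within level $j$ through the classes $c\in A_j$ in order. The test $(D,a,j,c)$ *fires*, independently of all others, with probability
$$v_{D,a,j,c}=\Pr[\tilde\ell_{ac}\ge\tau_j].$$
At the first test that fires, move to its class $c$ and end the phase. If none fires, stay at $a$.

**Choice of the sets.** For each $\omega\in\mathcal R$, phase $D$ and class $a$, define
$$Q_j=\{c:\mathbb E_\omega\ell_{ac}\ge\tau_j-g\},\qquad0\le j\le J+1 .$$
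These sets decrease with $j$. We claim that for some even $B=O(\Lambda\sqrt t)$ the $A_j$ can be chosen so that $|A_0|\le B$ and, for all $\omega,D,a$ and $1\le j\le J$,
$$A_{j-1}\cap Q_j=\emptyset\quad\Longrightarrow\quad|A_j\cap Q_j|\le B.\tag{6}$$

Obtain $A_{j-1}$ by keeping each element of $A_j$ independently with probability $1/2$. Then $\mathbb E|A_0|\le1/2$, and each instance of (6) fails with probability at most $2^{-B}$. There are $\exp(O(\Lambda\sqrt t))$ instances, so a union bound proves the claim.

**The polynomials.** The probability of each outcome of a phase is a product of at most one variable $v$ and at most $J+1$ factors of the form $\prod_c(1-v_c)$, one for each level visited. Replace each such factor by its truncation
$$\sum_{|I|\le B}(-1)^{|I|}\prod_{c\in I}v_c .$$
For variables in $[0,1]$, the truncation is at least the original factor, by Bonferroni's inequality. It equals the original factor if at most $B$ of the variables are nonzero.

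Multiply these modified weights over the phases. Let $W_a$ be their sum over all sequences of outcomes that end at $a$. For $v$ with entries in $[0,1]$, $W_a$ is at least the probability that the rule outputs $a$. This proves (i).

As polynomials in $v$, the $W_a$ have degree $O(\lambda JB)=O(\Lambda^3\sqrt t)$. The absolute values of all their coefficients sum to at most
$$\big[(m(J+1)+1)(m+1)^{B(J+1)}\big]^{O(\lambda)}=\exp(O(\Lambda^4\sqrt t))\le e^{t/8}.$$
Substitute the polynomials of Lemma 2. The total degree in the variables $y$, and hence in $x$, is $O(\Lambda^4t^{3/2}\sqrt Y/\xi)$, which is at most $s-t$.

Any signed sum $P=\sum_a\pm W_a$ is bounded by $e^{t/8}$ when all entries of $y$ lie in $[0,Y]$. If $T(x)>Y$, the univariate polynomial $\rho\mapsto P(\rho\,y(x))$ obeys this bound on $[0,Y/T(x)]$. By the extremal property of Chebyshev polynomials, its value at $\rho=1$ is at most $e^{t/8}(4T(x)/Y)^s$. This proves (ii).

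**Regular transactions.** Fix a regular $x$ and its $\omega$ from Lemma 1(ii). Consider a phase $D$ and a class $a$ with $R_a\le D$. When the estimate of Lemma 2 succeeds, there are two cases.

- If $R_c\le2D$, then $\mathbb E_\omega\ell_{ac}$ and $\tilde\ell_{ac}$ are both within $4\gamma D<g/2$ of $\ell_{ac}(x)$.
- If $R_c>2D$, then both are at most $D-R_c+\gamma(2D+R_c)<0$.

So, except with probability $O(\lambda e^{-2t})$, the test $(D,a,j,c)$ fires if $c\in Q_{j+1}$ and does not fire if $c\notin Q_j$. For all such $D$ and $a$, round these entries of $v$ to $1$ and $0$ respectively. Call the result $v^*$. By the degree and coefficient bounds,
$$\sum_a|W_a(v)-W_a(v^*)|\le e^{t/8}\cdot O(\Lambda^3\sqrt t)\cdot O(\lambda e^{-2t})\le e^{-t}.\tag{7}$$

We claim that at $v^*$, truncation changes no weight in a phase that starts with $R_a\le D$. Let $j^*$ be the first level with $A_{j^*}\cap Q_{j^*+1}\ne\emptyset$, or let $j^*=J$ if there is none. By (6), each level $j\le j^*$ has at most $B$ nonzero variables, so its truncations are exact. If $A_{j^*}$ meets $Q_{j^*+1}$, then a variable of that level equals $1$. The outcomes at later levels, and staying at $a$, then have weight zero both before and after truncation. This proves the claim.

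Every outcome of positive weight has regret at most $3D/4$:

- A move to $c$ requires $c\in Q_0$. We are then in the first case above, so $R_a-R_c\ge D/3-3g/2\ge D/4$.
- Staying requires $Q_{J+1}=\emptyset$, since $A_J=[m]$. Taking $c$ with $R_c=0$ gives $R_a\le\tau_J+3g/2\le D/2$.

By induction over the phases, $(W_a(v^*))_a$ is a probability vector supported on classes of regret at most $\sigma$. Together with (7), this proves (iii). ∎

### 2.4 Maximum entropy of mixtures

We derive two approximation results. The first is coarse, but one-sided on the whole cube.

**Lemma 4.** *If $(t,\xi)$ is admissible, there is a polynomial $K$ of degree at most $s$ such that $K\le\psi$ and $|K|\le(n+2)^r$ on $\{0,1\}^n$, and $\|\psi-K\|_p\le4\sigma$.*

*Proof.* Let
$$K=\sum_aW_a\ln\nu_a-2n\lambda e^{t/8}Z .$$
Each $\ln\nu_a$ is affine, so the degree is at most $s$. The bound on $|K|$ follows from Lemma 3(ii), $Z\le(n+2)^s$ and $t\le s$.

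If $T\le Y$, then $K\le\psi\sum_aW_a\le\psi$, by Lemma 3(i) and $\psi\le0$. If $T>Y$, Lemma 3(ii) gives $K\le-n\lambda\le\psi$.

For regular $x$, Lemma 3(iii) gives
$$\psi-\sum_aW_a\ln\nu_a=\sum_aW_aR_a+\Big(1-\sum_aW_a\Big)\psi\le2\sigma+2n\lambda e^{-t}\le3\sigma .$$
Using Lemma 3(ii) for the other $x$, we get $0\le\psi-K\le3\sigma+3n\lambda e^{t/8}Z'$ everywhere. By (2) and (5), the last term has norm at most $6e\sqrt m\,n\lambda e^{-3t/8}\le1$ under $p$. ∎

The second result is very precise. It applies to any bounded statistic that is computed after a small random fraction of the items has been hidden.

**Lemma 5.** *Let $(t,1)$ be admissible and $t^{-1/20}\le\eta\le1$. Let $S$ contain each item independently with probability $1-\eta$. Let $F(x)=\mathbb E_Sh_S(x)$, where $h_S$ depends only on $x_S$ and $|h_S|\le M$. Then some polynomial $\tilde F$ of degree at most $s$ satisfies*
$$\|\tilde F-F\|_{\bar\nu}\le Me^{-t^{0.9}},\qquad|\tilde F|\le Me^{t/4}(n+2)^s .$$

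*Proof.* Fix $a$, and expand in the orthonormal product basis $(\chi_I)_{I\subseteq[n]}$ of $\nu_a$. Since $\hat h_S(I)=0$ unless $I\subseteq S$, Cauchy–Schwarz gives
$$\hat F(I)^2\le(1-\eta)^{|I|}\,\mathbb E_S\hat h_S(I)^2 .$$
Let $F_a$ be the part of $F$ of degree at most $d=\lfloor t/(8\lambda)\rfloor$. Then $\|F_a-F\|_{\nu_a}\le Me^{-\eta d/2}$. There are at most $(n+1)^d$ sets with $|I|\le d$, and each has $\chi_I^2\le(n+1)^d$. Hence $|F_a|\le M(n+1)^d\le Me^{t/8}$.

Put $\tilde F=\sum_aW_aF_a$. The bounds on its degree and size follow from Lemma 3. Separating regular from other transactions, that lemma also gives
$$|\tilde F-F|\le2\sum_a\mathbf 1[R_a\le\sigma]\,|F_a-F|+3Me^{-7t/8}+2Me^{t/4}Z' .$$
Where $R_a\le\sigma$ we have $\bar\nu\le e^\sigma\nu_a$. With (5), this yields
$$\|\tilde F-F\|_{\bar\nu}\le M\big(2m\,e^{(\sigma-\eta d)/2}+3e^{-7t/8}+4e^{-t/4}\big).$$
Here $\sigma=t^{0.8}$ and $\eta d\ge t^{0.95}/(16\lambda)$, and the lemma follows. ∎

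*Proof of Theorem 1(a).* Let $t_0=\lceil\Lambda^{C_0}\rceil$.

Suppose first that $r<8t_0$. Compare $q$ with the product distribution whose means are all $1/(n+2)$. This gives $H(q)\le\lambda\,\mathbb E_q|x|+1\le\lambda(L+2)+1$, which is at most $\Lambda^CL/r^2$. The claim follows from (1).

Otherwise take $t=t_0$ and $\xi=\max(1,4t_0^2\sqrt Y/r)$. This pair is admissible, and $\sigma\le\Lambda^{O(1)}(1+L/r^2)$. By Lemma 4, Fact 1 and (2),
$$
\begin{aligned}
H(q)+\mathrm{KL}(q\|\bar\nu)=-\mathbb E_q\ln\bar\nu&\le\ln m-\mathbb E_qK\\
&\le\ln m+1-\mathbb E_pK\\
&\le\ln m+1+4\sigma-\mathbb E_p\psi\\
&\le H(p)+\ln m+4\sigma+3 .
\end{aligned}\tag{8}
$$
Now apply (1). ∎

*Proof of Theorem 1(b).* Put $\eta=\varepsilon/(8\Lambda)$ and $t=\lceil(\Lambda/\varepsilon)^{C_1}\rceil$, where $C_1$ is sufficiently large in terms of $C_0$. For large enough $C$ we have $r\ge1000\,t^4\sqrt L$. Then $(t,1)$ and $(t_0,1)$ are both admissible.

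Take $K$ from Lemma 4 with the *smaller* parameter pair $(t_0,1)$, and write $\sigma_0=t_0^{4/5}$. Since $H(q)\ge H(p)$, inequality (8) gives
$$\mathrm{KL}(q\|\bar\nu)\le\Delta:=\ln m+4\sigma_0+3.\tag{9}$$

Let $p'=(1-\eta)p+\eta\bar\nu$, and let a subscript $S$ denote the marginal on $S$. With $S$ as in Lemma 5, define
$$F(x)=\mathbb E_S\ln p'_S(x_S).$$
Apply Lemma 5 with parameter $t$ and $M=n\lambda+\ln(1/\eta)$ to obtain $\tilde F$. Then $|\tilde F|\le(n+2)^r$, and $\|\tilde F-F\|_p\le\eta$ by (2). We must also control $\tilde F-F$ under $q$.

**Step 1: $F$ is close to $(1-\eta)\psi$.** For every $a$ we have $\mathbb E_S\ln\nu_{a,S}(x_S)=(1-\eta)\ln\nu_a(x)$ and $p'_S\ge(\eta/m)\nu_{a,S}$. Put $b=\ln(m/\eta)$. Using the best class for the lower bound, and an arbitrary class $a$ for the upper bound, we get
$$-b\le F-(1-\eta)\psi\le\mathbb E_S\ln\frac{p'_S}{\nu_{a,S}}.\tag{10}$$
We have $(\ln y)^2\le y$ for $y\ge1$, and the ratio in (10) has mean $1$ under $\nu_a$. So the positive part of $F-(1-\eta)\psi$ has second moment at most $1$ under every $\nu_a$. The first inequality in (2) now gives $\|F-(1-\eta)\psi\|_p\le b+e$.

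**Step 2: the error under $q$.** Let $P=\tilde F-(1-\eta)K$. By Step 1 and Lemma 4, $\|P\|_p\le b+e+4\sigma_0+\eta$. Fact 1 applies to $P^2$, so
$$\|P\|_q\le\Gamma:=b+4\sigma_0+5 .$$
Since $K\le\psi$, (10) gives $\tilde F-F\le P+b$ everywhere.

Let $\mathcal B=\{x:|\tilde F(x)-F(x)|>\eta\}$. By Lemma 5,
$$\bar\nu(\mathcal B)\le(M/\eta)^2e^{-2t^{0.9}}\le e^{-t^{0.9}}.$$
Data processing gives $\mathrm{KL}(q\|\bar\nu)\ge q(\mathcal B)\ln(1/\bar\nu(\mathcal B))-\ln2$. By (9), therefore, $q(\mathcal B)\le(\Delta+1)t^{-0.9}$. Cauchy–Schwarz yields
$$\mathbb E_q(\tilde F-F)\le\eta+2\Gamma\sqrt{(\Delta+1)t^{-0.9}}\le2\eta .$$
The last step holds for large $C_1$, because $\Gamma$, $\Delta$ and $1/\eta$ are bounded by powers of $\Lambda/\varepsilon$ that do not depend on $C_1$. Applying Fact 1 to $\tilde F$, we conclude that
$$\mathbb E_pF-\mathbb E_qF\le4\eta.\tag{11}$$

**Step 3: restoring the hidden items.** Shearer's inequality [5] states that $\mathbb E_SH(q_S)\ge(1-\eta)H(q)$ when each item lies in $S$ with probability $1-\eta$. Combining it with (11) and $p'\ge(1-\eta)p$ gives
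$$(1-\eta)H(q)\le\mathbb E_SH(q_S)\le-\mathbb E_qF\le-\mathbb E_pF+4\eta\le\mathbb E_SH(p_S)+6\eta .$$

Let $U\sim\pi$ and $X\sim\mu_U$. The items are independent given $U$, so
$$\mathbb E_SH(p_S)\le H(p)-\eta H(X\mid U)=(1-\eta)H(p)+\eta\,I(U;X).$$
Moreover $I(U;X)\le\mathbb E\,\mathrm{KL}(\mu_U\|\bar\nu)\le2+\ln m\le\Lambda$. Hence $H(q)-H(p)\le2\eta(\Lambda+6)\le\varepsilon$, and (1) completes the proof. ∎

*Proof of Corollary 1.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every observed frequency of an itemset of size at most $r$ is within $\zeta/2$ of its true value. Then $q$ is an order-$r$ maxent estimate. Theorem 1(b) with $\varepsilon=\alpha^4/2$ and Pinsker's inequality give $\mathbb E_p|q/p-1|\le\alpha^2$. Apply Markov's inequality. ∎

## 3 Lower bounds

### 3.1 Itemsets below the threshold

*Proof of Theorem 2.* Let $N=2r+2$, and let
$$\Phi(\varphi)=\sum_{|k|\le r}\hat\Phi(k)e^{\mathrm ik\varphi},\qquad\hat\Phi(k)=1-\frac{|k|}{r+1},$$
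be the Fejér kernel, which is nonnegative. Set $\hat\Phi(k)=0$ for $|k|>r$.

Give weight $\Phi(\varphi)/N$ to each angle $\varphi=j\pi/N$ with $0\le j<2N$. The even $j$ form a probability measure $\pi_0$, and the odd $j$ form a probability measure $\pi_1$. Given $\varphi$, each of the first $L$ items occurs independently with probability $u=\sin^2(\varphi/2)$, and the other items never occur. This defines $p_0$ and $p_1$.

For $k\le r$, the function $\Phi u^k$ is a trigonometric polynomial of degree less than $N$. It has the same average over both grids. So $p_0$ and $p_1$ have the same frequencies up to size $r$.

(a) Let $h$ be the binary entropy function. From $\ln u=-2\ln2-2\sum_{j\ge1}\cos(j\varphi)/j$ one obtains
$$h(u)=2\ln2-1-\sum_{j\ge2\text{ even}}\frac{2\cos j\varphi}{j(j^2-1)} .$$
Summing over the two grids gives
$$\mathbb E_{\pi_0}\cos j\varphi-\mathbb E_{\pi_1}\cos j\varphi=2\sum_{l\text{ odd}}\hat\Phi(j-lN)\ge2\hat\Phi(j-N)\ge0 .$$
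The coefficient $\hat\Phi(j-N)$ vanishes unless $r+2\le j\le3r+2$. Also $\sum_{k\text{ even}}\hat\Phi(k)=(\Phi(0)+\Phi(\pi))/2\ge(r+1)/2$. Therefore
$$\mathbb E_{\pi_1}h-\mathbb E_{\pi_0}h\ge\frac{4}{27(r+1)^3}\cdot\frac{r+1}2=\frac{2}{27(r+1)^2}.$$

Now $H(q)\ge H(p_1)\ge L\,\mathbb E_{\pi_1}h$, while $H(p_0)\le L\,\mathbb E_{\pi_0}h+\ln N$. For exact constraints, $\mathrm{KL}(p_0\|q)=H(q)-H(p_0)$ [6]. This proves (a).

(b) Identify $\varphi$ with $2\pi-\varphi$, so that $\varphi\in[0,\pi]$. This preserves the parity of $j$. Define $\hat\varphi\in[0,\pi]$ by $\sin^2(\hat\varphi/2)=\hat u:=|x|/L$. For $0<u<1$,
$$\frac{(\hat\varphi-\varphi)^2}{\pi^2}\le4\sin^2\frac{\hat\varphi-\varphi}4=(\sqrt{\hat u}-\sqrt u)^2+(\sqrt{1-\hat u}-\sqrt{1-u})^2\le\frac{(\hat u-u)^2}{u(1-u)} .$$
The right-hand side has expectation $1/L$. For $u\in\{0,1\}$ we have $\hat\varphi=\varphi$.

Rounding $\hat\varphi$ to the nearest multiple of $\pi/N$ thus recovers the parity of $j$, except with probability at most $4N^2/L$. So $p_0$ and $p_1$ are at total variation distance at least $1-8N^2/L$. The triangle inequality gives (b). ∎

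### 3.2 Low-support itemsets

Corollary 1 allows an exceptional set of patterns of small total probability. This cannot be avoided, even for three items and two classes.

Let the three items have a common probability $u$, equal to $1$ with probability $\delta^2$ and to $\delta$ otherwise. As $\delta\to0$, the singleton frequency is $\theta_1\sim\delta$, the pair frequency is $\theta_2\sim2\delta^2$, and the triple frequency is at least $\delta^2$.

Alternatively, let $u=\theta_2/\theta_1$ with probability $\theta_1^2/\theta_2$, and $u=0$ otherwise. The singleton and pair frequencies are unchanged, but the triple frequency is $\theta_2^2/\theta_1\sim4\delta^3$. So no estimator based on singletons and pairs is within a bounded factor of the triple frequency for all two-class data.
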